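# Stationarity Certificates from Failed Binomial Mutations

Claude

*Autonomous unpublished manuscript*

## Abstract

An evolutionary pattern search algorithm (EPSA) contracts its step length only after random mutation has produced all $2n$ coordinate steps from the best individual. This paper asks what the other failed mutations already prove about the gradient. We consider binomial mutation with values $\pm1$, at an arbitrary rate $\mu$, on objectives with a Lipschitz gradient. Fix $\epsilon\in(0,1)$, and let $\tau$ be the first time at which every coordinate has been mutated in both directions and at least $(2+\epsilon)n$ mutations have been drawn. With probability tending to one as $n\to\infty$, the first $\tau$ mutations have cosine measure at least $c(\epsilon)/\sqrt n$. If they all fail, the best gradient bound they imply has order $L\Delta\sqrt{n(1+n\mu/\ln(\tau/n))}$, where $L$ is the Lipschitz constant and $\Delta$ is the step length. The coverage condition is necessary, and the constant 2 cannot be reduced. At rates $\mu\ge(\ln n)/n$, about $(2+\epsilon)n$ mutations of the best individual therefore justify a contraction, while the original rule needs at least order $n\ln n$.

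## 1 Introduction

Suppose that an evolutionary algorithm is minimizing $f:\mathbf R^n\to\mathbf R$, and that the mutations $x+\Delta\omega_1,\dots,x+\Delta\omega_t$ of its best individual $x$ have all failed to improve it. What do these failures prove about $\nabla f(x)$?

The EPSAs of Hart [7] use only the failures for which $\omega_j$ is a *basic step* $\pm e_i$. Once all $2n$ basic steps have failed, $\|\nabla f(x)\|\le L\Delta\sqrt n/2$, where $L$ is a Lipschitz constant of $\nabla f$. This justifies both the contraction of $\Delta$ and a stopping rule based on $\Delta$. The wait is a coupon collector's time, and a mutation that changes two or more coordinates contributes nothing to it.

We determine what is gained by using every failed mutation of $x$. We study binomial mutation with values $\pm1$, which changes each coordinate independently with probability $\mu$. Let $\lambda=n\mu$. No gradient bound is possible until each coordinate has been moved in both directions, and with high probability none is possible from $(2-\epsilon)n$ samples. Our results show that a strong bound appears as soon as these two obstacles are passed. At the time $\tau$ defined in the abstract, the following hold with high probability.

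- At every rate, the cosine measure of the mutations is at least a constant multiple of $1/\sqrt n$, its value for the basic steps (Theorem 1).
- If $\lambda\le\frac12\ln\ln n$, the gradient bound is $(1+o(1))L\Delta\sqrt n/2$. Waiting for the remaining basic steps gains nothing to first order (Theorem 2).
- At every rate, the best possible gradient bound has order $L\Delta\sqrt{n(1+\lambda/\ln(\tau/n))}$ (Theorem 3).

The main difficulty is that at time $\tau$ some coordinate may have been moved in one of its directions only once, and by a mutation that moved many other coordinates too.

Section 2 reviews earlier work, and Section 3 defines the certificate. Section 4 bounds the cosine measure, and Section 5 finds the order of the gradient bound. Section 6 applies these results to EPSAs.

**Notation.** Norms are Euclidean or the associated operator norm. We write $y_+$ for the coordinatewise positive part of $y$, and $g_S$ for $g$ with its coordinates outside $S$ set to zero. The distance from $g$ to the vectors with at most $s$ nonzero coordinates is $\mathrm{tail}_s(g)$. We fix $\epsilon\in(0,1)$. All constants depend only on $\epsilon$, and $n$ is assumed large. An event holds *with high probability* (whp) if its probability tends to one as $n\to\infty$, uniformly in $\mu\in(0,1]$.

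## 2 Background

### 2.1 The Contraction Rule of EPSAs

An EPSA [7] applies selection, coordinatewise crossover, mutation and elitist replacement to a finite population. The best individual is selected with probability bounded away from zero, and the crossover rate is less than one. A *pass* through the inner loop ends when the best value improves or when every basic step from the best individual has failed. In the second case, $\Delta$ is multiplied by a fixed rational number in $(0,1)$.

For $\mu<1$, binomial mutation produces a given basic step with probability $\mu(1-\mu)^{n-1}/2$. The expected number of mutations needed to collect all basic steps is therefore

$$\frac{2}{\mu(1-\mu)^{n-1}}\sum_{i=1}^{2n}\frac1i\ \ge\ (2e-o(1))\,n\ln n. \tag{1}$$

To shorten this wait, Hart introduced multinomial mutation, which changes at most one coordinate. He later extended the convergence theory to broader classes of EPSAs and problems [8]. A prescribed list of steps would of course avoid the wait. Our question concerns the unaltered binomial operator.

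### 2.2 Analyses of Random Patterns

The failure of a positive spanning set of steps bounds the gradient in terms of its cosine measure; see Kolda, Lewis and Torczon [11]. Any set of $O(n)$ directions has cosine measure $O(1/\sqrt n)$ [3]. Direct search based on probabilistic descent [5, 10] can use far fewer directions, but an individual failed poll then certifies nothing.

Wendel [17] computed the probability that independent symmetric random vectors in general position have the origin in their convex hull. The transition occurs at $2n$ vectors. Füredi [4] treated random sign vectors. Tikhomirov [16] treated i.i.d. symmetric coordinates with a bounded subgaussian constant after normalization, and raised the sparse case as a problem. These results concern containment of the origin and do not estimate the cosine measure.

Balls inside random polytopes have been obtained under subgaussian [12], small-ball [6] and halfspace-depth [9] assumptions. All of these degenerate as $\mu\to0$. For example, the halfspace $\{y:y_1>0\}$ has probability $\mu/2$ under binomial mutation, so depth estimates call for order $n/\mu$ samples. At $\mu=(\ln n)/n$ this is $n^2/\ln n$, whereas Theorem 1 needs about $(2+\epsilon)n$.

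Our proof borrows several ideas. The division into sparse and spread vectors comes from [12, 14]. Columns with few entries are also treated separately by Basak and Rudelson [1]. Counting optimal bases by sign symmetry is classical for random linear programs [13], and the iteration in Lemma 4 is the hole-filling device of elliptic regularity theory. The main new steps are Lemmas 1 and 3, and the use of Lemma 7 to bound a radius.

## 3 Certificates from Failed Mutations

### 3.1 Description

Let $\omega_1,\omega_2,\dots$ be independent copies of a vector $\omega\in\{0,\pm1\}^n$. Its coordinates are independent, and each equals $1$ with probability $\mu/2$ and $-1$ with probability $\mu/2$. Define

$$V_t=\{g:\langle\omega_j,g\rangle\le\tfrac12\|\omega_j\|^2\text{ for all }j\le t\},\qquad R_t=\sup_{g\in V_t}\|g\|.$$

Thus $V_t$ is the Voronoi cell of the parent among its offspring. The *cosine measure* is

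$$\kappa_t=\min_{\|v\|=1}\ \max_{j\le t,\ \omega_j\ne0}\frac{\langle\omega_j,v\rangle}{\|\omega_j\|}.$$

Both $R_t<\infty$ and $\kappa_t>0$ are equivalent to $\omega_1,\dots,\omega_t$ positively spanning $\mathbf R^n$. The standard pattern search estimate [11] takes the following exact form.

**Proposition 1** The supremum of $\|\nabla f(x)\|$, over all $f$ with $L$-Lipschitz gradient and $f(x+\Delta\omega_j)\ge f(x)$ for $j\le t$, equals $L\Delta R_t$.

**Proof.** Each failure gives $0\le\Delta\langle\nabla f(x),\omega_j\rangle+L\Delta^2\|\omega_j\|^2/2$. Hence $-\nabla f(x)/(L\Delta)\in V_t$. Conversely, if $g\in V_t$, then all $t$ mutations fail on $f(y)=\frac L2\|y-x-\Delta g\|^2$, and $\|\nabla f(x)\|=L\Delta\|g\|$. ∎

Since $\|\omega_j\|^2$ counts the nonzero coordinates of $\omega_j$, the cell $V_t$ contains $[-\frac12,\frac12]^n$. Therefore

$$R_t\ge\sqrt n/2\quad\text{for all }t. \tag{2}$$

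### 3.2 The Necessary Number of Mutations

Let $T$ be the first time at which every coordinate has taken both values $1$ and $-1$. For $t<T$, the cell $V_t$ contains a coordinate ray, so $R_t=\infty$.

For any $t>n$ independent symmetric vectors, the probability of positive spanning is at most $P(\mathrm{Bin}(t-1,\frac12)\ge n)$ [16, Proposition 2.1]. So whp $R_t=\infty$ for $t\le(2-\epsilon)n$, and no other symmetric mutation law can do better. We therefore study

$$\tau=\max\{T,\lceil(2+\epsilon)n\rceil\}.$$

We have $P(T>t)\le2ne^{-\mu t/2}$ and $P(T\le t)\le\exp(-n(1-\mu/2)^t)$. Using the second bound only when $\mu\le n^{-1/2}$, we find that whp

$$\tau=(1+o(1))\max\{(2+\epsilon)n,\ 2(\ln n)/\mu\}. \tag{3}$$

## 4 Analysis of the Certificate

### 4.1 Preliminaries

Set

$$m=\lceil\max\{(2+\epsilon)n,\ 1.5(\ln n)/\mu\}\rceil,\qquad d=\mu m,\qquad\rho=\sqrt{n(1+\lambda)}.$$

Then $d\ge1.5\ln n$ and $\lambda\le d/(2+\epsilon)$. By (3), whp $m\le\tau\le2m$. We regard the $\omega_j$ as rows of a matrix, and we let $A$ consist of the first $m$ rows. A row *meets* a column if their common entry is nonzero.

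To treat $R_\tau$ and $\kappa_\tau$ together, we enlarge the cell. Let

$$b(\omega)=\|\omega\|\max\{\|\omega\|,\sqrt{1+\lambda}\},\qquad Q_t=\{g:\langle\omega_j,g\rangle\le b(\omega_j)\text{ for all }j\le t\}.$$

Then $V_t\subset Q_t$. Write $\mathbf b=(b(\omega_j))_{j\le m}$. For a constant $C_0\ge1$, whp

$$\|A\|\le C_0\sqrt d,\qquad\|\mathbf b\|\le2\sqrt d\,\rho. \tag{4}$$

For the first bound, Theorem 3.5 of [2] states, for a matrix such as $A$ with independent centered entries bounded by 1 and of variance $\mu$, that

$$E\|A^TA-dI\|\le C(\sqrt{d\lambda}+\lambda+\sqrt{d\ln n}+\ln n).$$

Thus $E\|A\|=O(\sqrt d)$, and Talagrand's inequality for convex Lipschitz functions gives fluctuations of order one. The second bound follows from Chebyshev's inequality, since $Eb(\omega)^2\le2\lambda(1+\lambda)=2\mu\rho^2$, $Eb(\omega)^4=O(\lambda(1+\lambda)^3)$, and $m\lambda=nd\to\infty$.

Finally, fix $\delta\in(0,\frac1{20}]$ so small that

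$$c_1:=\sqrt{\tfrac12-4\delta}-\sqrt{(1+5\delta)\left(\tfrac1{2+\epsilon}+4\delta\right)}>0.$$

Once an event has been shown to hold whp, later arguments are carried out on that event.

### 4.2 Sparse Gradients

A mutation that moves one coordinate downhill can fail because its other coordinates cancel the gain. The following lemma limits such overlaps at all scales at once. Define

$$w_l=\Big(1+\frac{\delta d}{l\ln^2l}\Big)^{-1}\quad(l\ge2),\qquad W(r)=\sum_{l=2}^rw_l,$$

with $W(0)=W(1)=0$. The weights increase with $l$ and are at most 1. Let $N_j(S)$ be the number of columns in $S$ that row $j$ meets.

**Lemma 1** There is a constant $\gamma\in(0,\frac12)$ such that whp every set $S$ of at most $\gamma/\mu$ columns satisfies

$$\sum_{j\le m}W(N_j(S))\le(1+5\delta)|S|.$$

**Proof.** Fix $S$ of size $s\ge1$. Let $x=\mu s\le\gamma$, $\Lambda=\ln(em/s)=\ln(ed/x)$ and $\beta=(1-2\delta)\Lambda$.

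We claim that $d^{(1-2\delta)w_l}\le l$ for all $l\ge2$. This is clear if $l\ge d^{1-2\delta}$. Otherwise $w_l\le d^{-2\delta}(\ln d)^2/\delta=o(1/\ln d)$, so $d^{w_l}\le2$. It follows that $e^{\beta w_l}\le e\,l\,x^{2\delta-1}$, and hence

$$e^{\beta W(r)}\le r!\,(ex^{2\delta-1})^{r-1}.$$

Let $N=N_1(S)$. Since $P(N\ge r)\le x^r/r!$ and $w_r\le r^3/(\delta d)$,

$$Ee^{\beta W(N)}-1\le\sum_{r\ge2}P(N\ge r)\,\beta w_re^{\beta W(r)}\le\frac{\Lambda x}{\delta d}\sum_{r\ge2}r^3(e\gamma^{2\delta})^{r-1}.$$

Choose $\gamma$ so that the last sum is at most $\delta^2$. The rows are independent and $mx/d=s$, so

$$E\exp\Big(\beta\sum_jW(N_j(S))\Big)\le e^{\delta\Lambda s}.$$

By Markov's inequality, $S$ violates the conclusion with probability at most $e^{-(1+\delta)\Lambda s}$. There are at most $e^{\Lambda s}$ sets of size $s$, and $\Lambda\ge\ln d$. The total failure probability is at most $\sum_{s\ge1}d^{-\delta s}=o(1)$. ∎

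Call a column *deficient* if, for one of the two signs, it has fewer than $(\frac12-\delta)d$ entries of that sign in $A$. Let $\mathcal E$ be the set of deficient columns. A row of $A$ is *heavy* if it has more than $\lambda+\delta d$ nonzero entries. It is *clean* if it is not heavy and meets no deficient column. Let $A'$ be the matrix of clean rows.

Put $\alpha=\delta^2$, $k=\lceil3/\alpha\rceil$ and $D=\lceil\ln^3n\rceil$. A column is *starved* if it has at most $3k$ entries of one sign in $A$.

**Lemma 2** If $d\ge\ln^2n$, then whp $\mathcal E$ is empty and every row of $A$ is clean. If $d<\ln^2n$, then whp:

(a) within the first $2m$ rows, every row and column has at most $D$ nonzero entries;

(b) $|\mathcal E|\le n^{1-\alpha/2}$;

(c) each column $i$ meets at most $3k$ rows of $A$ that are heavy or meet a deficient column other than $i$;

(d) none of the first $2m$ rows meets two starved columns.

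**Proof.** By Chernoff's bounds, a given column is deficient, or a given row is heavy, with probability at most $e^{-2\delta^2d/3}\le n^{-\alpha}$. This remains true after conditioning on one of its entries. If $d\ge\ln^2n$, then $m\le3n+1$, and a union bound finishes the proof.

Suppose that $d<\ln^2n$, so that $\mu\le(\ln^2n)/n$. Part (a) fails with probability at most $(n(2d)^D+2nd\lambda^{D-1})/D!=o(1)$. Part (b) follows from Markov's inequality.

For (c), condition on column $i$, and suppose that it meets a set $I$ of at most $D$ rows of $A$. We bound three probabilities.

- At least $k$ rows of $I$ are heavy with probability at most $(Dn^{-\alpha})^k$.
- At least $k$ other columns are deficient and meet $I$ with probability at most $(nD\mu n^{-\alpha})^k$.
- Some other column meets three rows of $I$ with probability at most $n(D\mu)^3$.

Each bound is at most $n^{-2+o(1)}$, so a union bound over $i$ gives (c).

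Conditionally on one of its entries, a column is starved with probability at most $2P(\mathrm{Bin}(m-1,\mu/2)\le3k)\le n^{-3/4+o(1)}$. Thus (d) fails with probability at most

$$2mn^2\mu^2n^{-3/2+o(1)}=2\lambda d\,n^{-1/2+o(1)}=o(1).\qquad∎$$

The next lemma shows that cancellation cannot hide a sparse gradient.

**Lemma 3** Whp, every $u$ that vanishes on $\mathcal E$ and has at most $\gamma/\mu$ nonzero coordinates satisfies

$$\|(A'u)_+\|\ge c_1\sqrt d\,\|u\|.$$

**Proof.** In each clean row $j$, list the absolute values of the nonzero terms $\omega_{ji}u_i$ as $a_{j1}\ge a_{j2}\ge\cdots$. Apply Lemma 1 to $S=\{i:u_i^2>y\}$ and integrate over $y>0$. This gives

$$\sum_j\sum_{l\ge2}w_la_{jl}^2\le(1+5\delta)\|u\|^2. \tag{5}$$

Let $r_j=\sum_{l\ge2}a_{jl}$. Since $\sum_{l\ge2}1/(l\ln^2l)<3$, the sum of $1/w_l$ over the positions $l\ge2$ of a clean row is at most $\lambda+4\delta d$. By the Cauchy–Schwarz inequality and (5),

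$$\|r\|^2\le(1+5\delta)(\lambda+4\delta d)\|u\|^2.$$

Also $1/w_l\le1/w_2\le1.5\delta d$, so (5) gives $\sum_j\sum_{l\ge2}a_{jl}^2\le2\delta d\|u\|^2$.

Let $p_j=a_{j1}$ if the leading term of row $j$ is positive, and let $p_j=0$ otherwise. By Lemma 2, each column outside $\mathcal E$ has at least $(\frac12-2\delta)d$ entries of each sign in $A'$. Therefore

$$\|p\|^2\ge\sum_j\sum_i(\omega_{ji}u_i)_+^2-\sum_j\sum_{l\ge2}a_{jl}^2\ge(\tfrac12-4\delta)d\|u\|^2.$$

Finally, $0\le p\le(A'u)_++r$ coordinatewise. Hence $\|(A'u)_+\|\ge\|p\|-\|r\|\ge c_1\sqrt d\|u\|$. ∎

### 4.3 Rarely Mutated Coordinates

A deficient coordinate can be bounded by its neighbors only at the cost of a power of $\ln n$. The following lemma recovers this loss by showing that those neighbors carry very little of the norm.

**Lemma 4** Whp, $\|g_{\mathcal E}\|^2=o(\|g\|^2+n)$ uniformly over $g\in Q_\tau$.

**Proof.** We may assume that $d<\ln^2n$. Join two columns if one of the first $2m$ rows meets both. This graph has maximum degree at most $D^2$, and $b(\omega_j)\le D$ for $j\le2m$. Let $B_r$ be the set of nondeficient columns within distance $r$ of $\mathcal E$, and let $M_r=\|g_{B_r}\|^2$.

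For $i\in\mathcal E$ with $g_i\ne0$, choose a row $j\le\tau$ whose $i$th entry has the sign of $g_i$. One exists because $\tau\ge T$. Its constraint gives

$$|g_i|\le D+\sum_{i'\ne i}|\omega_{ji'}g_{i'}|.$$

If $i$ is not starved, Lemma 2(c) lets us choose a row that meets no other deficient column. If $i$ is starved, the row meets no other starved column by Lemma 2(d). Applying the inequality at most twice gives $|g_i|\le D^2(1+\max|g_{i'}|)$, where the maximum is over nondeficient columns within distance 2 of $i$, and is zero if there are none. Consequently,

$$\|g_{\mathcal E}\|^2\le2D^4|\mathcal E|+4D^8M_2. \tag{6}$$

For $r\le r_0:=\lceil\sqrt{\ln n}\rceil$, we have

$$|B_r|\le|\mathcal E|(D^2+1)^r\le n^{1-\alpha/2+o(1)}\le\gamma/\mu.$$

At most $D|B_r|$ clean rows meet $B_r$, and each is supported in $B_{r+1}$. Their constraints, together with Lemma 3 and (4), give

$$c_1\sqrt{dM_r}\le D\sqrt{D|B_r|}+C_0\sqrt{d(M_{r+1}-M_r)}.$$

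Thus $M_r\le C(M_{r+1}-M_r)+n^{1-\alpha/3}$ for a constant $C$. Solving for $M_r$ and iterating yields

$$M_2\le\Big(\frac C{C+1}\Big)^{r_0-2}\|g\|^2+n^{1-\alpha/3}.$$

The first coefficient decays faster than any power of $\ln n$, so (6) proves the lemma. ∎

Let $\beta_s$ be the largest norm of the restriction of $\mathbf b$ to the rows that meet some set of at most $s$ columns.

**Lemma 5** There is a constant $K_1\ge1$ such that whp, for all $0\le s\le\gamma/\mu$ and $g\in Q_\tau$,

$$\|g\|\le K_1\big(\mathrm{tail}_s(g)+\beta_s/\sqrt d+\sqrt n\big).$$

**Proof.** Write $g=g_{\mathcal E}+u+v$, where $u$ retains the nondeficient coordinates among the $\lfloor s\rfloor$ largest of $g$ in absolute value. Then $\|v\|\le\mathrm{tail}_s(g)$ and $A'g_{\mathcal E}=0$. Lemma 3 and the constraints give $c_1\sqrt d\|u\|\le\beta_s+C_0\sqrt d\|v\|$. Lemma 4 absorbs $g_{\mathcal E}$. ∎

### 4.4 Spread Gradients

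We next show that a long vector in $Q_\tau$ must be spread over many more than $1/\mu$ coordinates.

**Lemma 6** Let $s_1=m/\sqrt d$. There are constants $a_2,K_2>0$ such that whp every $g\in Q_\tau$ with $\|g\|\ge K_2\rho$ has $\mathrm{tail}_{s_1}(g)\ge a_2\|g\|$.

**Proof.** Put $a_1=1/(4K_1)$. Let $U$ be the set of vectors $v$ in the unit ball that have at most $s_1$ nonzero coordinates and satisfy $\mathrm{tail}_{\gamma/\mu}(v)\ge a_1$.

Fix $v\in U$, and delete its $\lfloor\gamma/\mu\rfloor$ largest coordinates to obtain $v'$. Then $\max_i|v'_i|^2\le\mu/\gamma$. The variable $Y=\langle\omega,v'\rangle$ satisfies

$$EY^2\ge\mu a_1^2,\qquad EY^4\le\big(3+1/(\gamma a_1^2)\big)(EY^2)^2.$$

Both $Y$ and the independent variable $\langle\omega,v-v'\rangle$ are symmetric. The Paley–Zygmund inequality therefore gives $P(\langle\omega,v\rangle\ge a_1\sqrt{\mu/2})\ge q$ for a constant $q>0$. By Chernoff's bound, $\|(Av)_+\|\ge2c_2\sqrt d$ with probability at least $1-e^{-qm/8}$, where $c_2=a_1\sqrt q/4$.

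Let $\zeta=c_2/C_0$. Taking a net on each possible support gives a $\zeta$-net of $U$, contained in $U$, of size at most $(3em/(\zeta s_1))^{s_1}=e^{o(m)}$. By a union bound and (4), whp

$$\|(Av)_+\|\ge c_2\sqrt d\quad\text{for all }v\in U.$$

Take $a_2=\min\{a_1,\zeta/2\}$ and $K_2>\max\{6K_1,4/c_2\}$. Let $g\in Q_\tau$ have $\|g\|\ge K_2\rho$, and put $\hat g=g/\|g\|$. Lemma 5 and (4) give $\mathrm{tail}_{\gamma/\mu}(\hat g)\ge2a_1$. If $\mathrm{tail}_{s_1}(\hat g)<a_2$, then the $\lfloor s_1\rfloor$ largest coordinates of $\hat g$ form a vector $v\in U$. But then

$$\|(Av)_+\|\le\|\mathbf b\|/\|g\|+C_0a_2\sqrt d<c_2\sqrt d,$$

a contradiction. ∎

A long spread vector satisfies a fresh constraint with probability close to $\frac12$. The following variant of Wendel's count uses this without a union bound over individual vectors. Let

$$F_p=\{g:P(\langle\omega,g\rangle\le b(\omega))\le p\}.$$

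**Lemma 7** For every fixed affine hyperplane $H$ and every $t\ge n$,

$$P(\emptyset\ne Q_t\cap H\subset F_p)\le2\sum_{r=0}^{n-1}\binom tr2^{-r}p^{t-r}.$$

**Proof.** Choose affine subspaces $H=H_{n-1}\supset\dots\supset H_0$ with $\dim H_r=r$, where $H_{r-1}$ is the zero set of an affine function $\phi_r$ on $H_r$. We require that the linear part of $\phi_r$ not be a combination of fewer than $r$ functionals $\langle y,\cdot\rangle$, $y\in\{0,\pm1\}^n$, restricted to the direction space of $H_r$. This excludes only finitely many proper subspaces at each stage.

Suppose that the event occurs, and let $r$ be least with $Q_t\cap H_r\ne\emptyset$. The case $r=0$ has probability at most $p^t$.

If $r\ge1$, convexity gives a sign $\sigma$ such that $\sigma\phi_r>0$ on $Q_t\cap H_r$. So $\sigma\phi_r$ attains its minimum on this polyhedron at some point $g$. By linear programming duality and Carathéodory's theorem, the linear part of $-\sigma\phi_r$ is a positive combination of linearly independent restricted functionals whose constraints are active at $g$. By the choice of $\phi_r$, their index set $J$ has exactly $r$ elements. In particular, $(\omega_j)_{j\in J}$ determines $g$.

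Now fix $r$, $\sigma$ and $J$. Replacing $\omega_j$ by $-\omega_j$ preserves the joint law and reverses one coefficient of the combination. Hence the functionals are independent, with all coefficients positive, with probability at most $2^{-r}$. Given these rows, and given that the point they determine lies in $F_p$, the other constraints hold at that point with probability at most $p^{t-r}$. Summing over $r$, $\sigma$ and $J$ completes the proof. ∎

**Theorem 1** There is a constant $K=K(\epsilon)$ such that, for every mutation rate, whp

$$\kappa_\tau\ge\frac1{K\sqrt n}\qquad\text{and}\qquad R_\tau\le K\sqrt{n(1+\lambda)}.$$

**Proof.** Let $\xi=\frac12-\frac1{2+\epsilon}$ and $p=(1+\xi^2)/2$. We first show that, for a large constant $K_3\ge K_2$, every fixed $g$ with $\|g\|\ge K_3\rho$ and $\mathrm{tail}_{s_1}(g)\ge a_2\|g\|$ lies in $F_p$.

Condition on the entries of $\omega$ at the $\lfloor s_1\rfloor$ largest coordinates of $g$. The rest of $\langle\omega,g\rangle$ has standard deviation at least $a_2\sqrt\mu\|g\|$, and its terms are bounded by $\|g\|/\sqrt{s_1}$. Since $\mu s_1=\sqrt d$, the Berry–Esseen theorem gives

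$$P(|\langle\omega,g\rangle|\le y)\le\frac y{a_2\sqrt\mu\|g\|}+O(d^{-1/4}).$$

Take $y=\sqrt{K_3\mu}\,\rho$. Markov's inequality gives $P(b(\omega)>y)\le2/K_3$. Thus

$$P(|\langle\omega,g\rangle|\le b(\omega))\le\frac1{a_2\sqrt{K_3}}+\frac2{K_3}+o(1)\le\xi^2$$

for large $K_3$. By symmetry, $g\in F_p$. Lemma 6 now shows that whp

$$\{g\in Q_\tau:\|g\|\ge K_3\rho\}\subset F_p. \tag{7}$$

Split the coordinates into $q=\lceil2/\xi^2\rceil$ nearly equal blocks. Let $\mathcal N$ be a union of $\frac12$-nets of the unit spheres of these blocks, with $|\mathcal N|\le q5^{\lceil n/q\rceil}\le5qe^{\xi^2n}$. Every $g$ satisfies $\langle v,g\rangle\ge\|g\|/(2\sqrt q)$ for some $v\in\mathcal N$. Put $H_v=\{g:\langle v,g\rangle=K_3\rho\}$.

For $t\ge m$, Hoeffding's inequality shows that the bound in Lemma 7 is at most

$$2(2p)^tP(\mathrm{Bin}(t,\tfrac12)<n)\le2e^{-\xi^2t}.$$

Its sum over $t\ge m$ and $v\in\mathcal N$ is $o(1)$. All points of $H_v$ have norm at least $K_3\rho$, so (7) implies that whp $Q_\tau$ misses every $H_v$. Since $Q_\tau$ is convex and contains the origin, it lies in the ball of radius $K\rho$, where $K=2\sqrt qK_3$.

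This bounds $R_\tau$ and shows that $\kappa_\tau>0$. If the unit vector $v$ attains $\kappa_\tau$, then $v\sqrt{1+\lambda}/\kappa_\tau\in Q_\tau$. Hence $\kappa_\tau\ge1/(K\sqrt n)$. ∎

If $\lambda\le(1-\epsilon)\ln n$, then (3) gives $\tau=T$ whp. In this range a single mutation takes the cosine measure from a nonpositive value to at least $1/(K\sqrt n)$.

## 5 The Order of the Gradient Bound

At low rates, the certificate asymptotically attains the lower bound (2).

**Theorem 2** If $\lambda\le\frac12\ln\ln n$, then whp $\tau=T$ and $R_\tau=(\frac12+o(1))\sqrt n$.

**Proof.** Here $d<\ln^2n$, and $\tau=T$ whp by (3). A given basic step is absent from the rows of $A$ with probability at most $\exp(-\frac d2(1-\mu)^{n-1})\le e^{-0.7\sqrt{\ln n}}$. Let $S$ be the set of $i$ for which $e_i$ or $-e_i$ is absent. Whp $|S|\le ne^{-0.5\sqrt{\ln n}}\le\gamma/\mu$.

Let $g\in V_\tau$. Then $|g_i|\le\frac12$ for $i\notin S$. For $u=g_{S\setminus\mathcal E}$, each coordinate of $A'u$ is at most $D$, and at most $D|S|$ of them are nonzero. Lemma 3 gives $\|u\|=o(\sqrt n)$. With Lemma 4, we obtain $\|g\|\le\sqrt n/2+o(\|g\|+\sqrt n)$. The lower bound is (2). ∎

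The next theorem gives the order at all rates.

**Theorem 3** There are constants $c,C>0$, depending only on $\epsilon$, such that for every mutation rate, whp

$$c\sqrt{n\Big(1+\frac\lambda{\ln(\tau/n)}\Big)}\ \le\ R_\tau\ \le\ C\sqrt{n\Big(1+\frac\lambda{\ln(\tau/n)}\Big)}.$$

**Proof.** Let $\ell=\ln(m/n)=\ln(d/\lambda)\ge\ln2$. Whp $\ell\le\ln(\tau/n)\le2\ell$, so we may work with $\ell$.

*Lower bound.* By (2), we may assume that $\lambda>100\ell$. Since $d\ge\ln n$, this forces $\lambda\to\infty$. Let $\sigma^2=\lambda/(100\ell)$, and let $G\sim N(0,\sigma^2I)$ be independent of the mutations. Šidák's inequality [15] says that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Given the mutations, and with $Z$ standard normal, it yields

$$P(G\in V_{2m})\ge\prod_{j\le2m,\ \omega_j\ne0}P\big(|Z|\le\|\omega_j\|/(2\sigma)\big).$$

A factor with $\|\omega_j\|^2\ge\lambda/2$ is at least $1-e^{-6\ell}$, so the product of these factors is at least $\exp(-4ne^{-5\ell})\ge e^{-n/8}$. By Chernoff's and Markov's inequalities, whp there are at most $2me^{-\lambda/16}\le2ne^{-\lambda/20}$ other factors. Each is at least $1/\lambda$. The whole product is therefore at least $e^{-n}$.

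The vector $G$ lies in a ball of radius $R$ with probability at most $(eR^2/(n\sigma^2))^{n/2}$. Hence $R_\tau\ge R_{2m}\ge e^{-3/2}\sigma\sqrt n$.

*Upper bound.* By Theorems 1 and 2, we may assume that $\ell$ exceeds a large constant $\ell_0$ and that $\lambda>\frac12\ln\ln n$. Then $d\le2\ln n$ and $\ell\le\ln\ln n\le2\lambda$. Whp every column of $A$ has at most $10d$ nonzero entries, and Chebyshev's inequality gives $\sum_{j\le m}b(\omega_j)^4=O(m\lambda^4)$.

Let $h\le\ell$ be a large integer, to be chosen below, and let $s=\gamma/(h^2\mu)$. Any $s$ columns meet at most $10m/h^2$ rows. The Cauchy–Schwarz inequality gives $\beta_s^2=O(m\lambda^2/h)=O(dn\lambda/h)$. By Lemma 5, there are constants $a\in(0,1)$ and $K_4$, independent of $h$, such that

$$g\in V_\tau,\quad\|g\|\ge K_4\sqrt{n\lambda/h}\quad\Longrightarrow\quad\mathrm{tail}_s(g)\ge a\|g\|.$$

For any fixed nonzero $g$ with $\mathrm{tail}_s(g)\ge a\|g\|$, put $z=g/(\sqrt\mu\|g\|)$. We claim that

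$$P\big(\langle\omega,z\rangle\ge a^2\sqrt h/12\big)\ge e^{-C_1h} \tag{8}$$

for a constant $C_1\ge1$ independent of $h$. Let $\theta=\min\{\gamma,a^2/24\}$, and let $n_j$ count the coordinates with $|z_i|\ge\sqrt h/j$. In both cases below, the coordinates that we do not use contribute a nonnegative amount with probability at least $\frac12$.

First suppose that $n_j\ge\theta j^3/(h^2\mu)$ for some $j\le h$. From these coordinates, form $j$ disjoint groups of size $\lfloor\theta j^2/(h^2\mu)\rfloor$. Since $\mu h^2\to0$, each group has exactly one nonzero term, and that term is positive, with probability at least $\theta j^2/(8h^2)$. Hence

$$P(\langle\omega,z\rangle\ge\sqrt h)\ge\tfrac12\big(\theta j^2/(8h^2)\big)^j\ge\tfrac12\big(\theta/(8e)\big)^h.$$

Otherwise $n_1<s$, so the coordinates with $|z_i|<\sqrt h$ contribute variance at least $a^2$. Summation by parts shows that those with $1/\sqrt h\le|z_i|<\sqrt h$ contribute at most

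$$4h\mu\Big(\sum_{j<h}\frac{2n_j}{j^3}+\frac{n_h}{h^2}\Big)\le12\theta\le a^2/2.$$

If $h\ge4/a^2$, the coordinates with $|z_i|<1/\sqrt h$ therefore contain between $a^2h/8$ and $h$ disjoint groups, each of variance between $1/h$ and $2/h$. The sum $Y$ over one group satisfies $EY^4\le4(EY^2)^2$. By the Paley–Zygmund inequality, $Y\ge1/\sqrt{2h}$ with probability at least $1/32$. Multiplying over the groups proves (8).

Now take $h=\lfloor\ell/(3C_1)\rfloor$, and increase $K_4$ so that $K_4a^2/12>5$. We have $P(\|\omega\|^2>10\lambda)\le2^{-10\lambda}\le e^{-3\ell}$. By (8), every $g\in V_\tau$ with $\|g\|\ge K_4\sqrt{n\lambda/h}$ belongs to the deterministic set

$$\mathcal B=\{g:P(\langle\omega,g\rangle>\tfrac12\|\omega\|^2)\ge e^{-\ell/2}\}.$$

By Theorem 1, $V_\tau$ is bounded, so $R_\tau$ is attained at a vertex. A vertex is determined by $n$ of the first $2m$ rows, and it satisfies the constraints of at least $m-n$ other rows of $A$. Conditioning on the determining rows shows that some vertex lies in $\mathcal B$ with probability at most

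$$\binom{2m}n\exp\big(-e^{-\ell/2}(m-n)\big)\le\exp\big(n(\ell+2-\tfrac12e^{\ell/2})\big).$$

This is $o(1)$ if $\ell_0$ is large. Thus whp $R_\tau\le K_4\sqrt{n\lambda/h}=O(\sqrt{n\lambda/\ell})$. ∎

## 6 Contraction and Stopping Rules

Consider an EPSA with binomial mutation and values $\pm1$. During each pass, keep the best individual $x$ fixed in the case of ties. Record the offset $\omega_j$ of every offspring generated from $x$ without crossover. Replace the collection of basic steps with the following rule.

> If the pass has produced no improvement, contract $\Delta$ once at least $(2+\epsilon)n$ offsets have been recorded and they positively span $\mathbf R^n$.

Positive spanning can be tested by a rank computation and a linear program, with no evaluations of $f$.

**Corollary 1** Suppose that $\nabla f$ is $L$-Lipschitz and that the sublevel set of the best initial individual is compact.

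(a) For all $n$ and $\mu$, almost surely there are infinitely many contractions, and $\nabla f(x)\to0$ along them.

(b) Any given pass ends, whp, no later than the generation that records its $\tau$th offset. If it ends in a contraction, then $\|\nabla f(x)\|\le L\Delta R_\tau$, where $R_\tau$ whp obeys the bounds of Theorems 1–3 that apply to the rate $\mu$.

**Proof.** In each generation, every vector in the support of $\omega$ is recorded with probability bounded away from zero. This support positively spans $\mathbf R^n$, so every pass ends almost surely.

Suppose that there were only finitely many contractions. All step lengths would be integer multiples of one number $\eta>0$. Each coordinate of each individual would then be congruent modulo $\eta$ to the same coordinate of an initial individual. Only finitely many such points lie in the sublevel set, so infinitely many passes could not end in improvement. Hence $\Delta\to0$. For fixed $n$, the quantity $R_t$ has only finitely many possible finite values, and Proposition 1 gives (a).

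Given the history at the start of a pass, its recorded offsets are an initial segment of an i.i.d. sequence. The rule cannot fire before time $\tau$ of that sequence, and by Theorem 1 its condition holds whp at time $\tau$. Proposition 1 gives (b). ∎

The following table compares the rules to first order. Counts refer to mutations of the best individual without crossover. The first row gives the mean (1), and the others hold whp.

| Rule | $\lambda=n\mu$ | Mutations | Bound on $\lVert\nabla f\rVert/(L\Delta)$ |
|---|---|---|---|
| Basic steps | fixed | $2e^\lambda n(\ln n)/\lambda$ | $\sqrt n/2$ |
| All failures | $\le\frac12\ln\ln n$ | $2n(\ln n)/\lambda$ | $\sqrt n/2$ |
| All failures | $\ge\ln n$ | $(2+\epsilon)n$ | $\Theta(\sqrt{n\lambda})$ |

In the last row, a typical step has length $\Delta\sqrt\lambda$. Relative to the actual length of the steps, the bound thus has the same order as for the basic steps.

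Multinomial mutation at rate $\lambda\le1$ collects the basic steps after about $2n(\ln n)/\lambda$ mutations. Its advantage over binomial mutation at an equal expected number of changed coordinates [7, Section 5.2] therefore disappears, to first order, when all failures are used.

## 7 Conclusions

Failed binomial mutations form a well-conditioned pattern almost as early as they can form a positive spanning set. With high probability, coverage of every signed coordinate and $(2+\epsilon)n$ samples suffice at every mutation rate. For rates of at least $(\ln n)/n$, this removes the logarithmic factor from the wait before a contraction and keeps the convergence guarantee of EPSAs.

These results concern the cost of one certificate. They do not bound the total running time, which also depends on selection and on the number of improving passes. We have also not determined how the constants depend on $\epsilon$, or treated mutation operators with several step sizes.
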